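# Optimal Revision of Threshold Functions and Their Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In theory revision, a learner must identify a target concept that is a few edits away from a given one. Sloan, Szörényi and Turán showed that a threshold function of $n$ variables at revision distance $d$ can be found with $O(d\log n)$ membership and equivalence queries. We show that the optimal number is $d\log_2(n/d)\pm O(d)$, and we attain it in polynomial time with at most $d+1$ equivalence queries. We also solve their open problem on disjunctions of a bounded number of threshold functions. These can be revised with $\Theta(d\log(2+n/d))$ queries, and with $O(d\log n)$ queries in polynomial time, even if bounded nonnegative integer weights are allowed. All algorithms are deterministic, use proper equivalence queries, and need no knowledge of $d$.

## 1 Introduction

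A learner that starts from a nearly correct concept should pay mainly for the errors in it. In the query model of Angluin [1], a revision algorithm is therefore called *efficient* when its number of queries is polynomial in $d$ and $\log n$. Here $d$ is the number of edits separating the initial concept from the target, and $n$ is the number of variables. Goldsmith, Sloan and Turán [6] gave such an algorithm for monotone DNF with a bounded number of terms, and showed that none exists for arbitrary monotone DNF.

Learning a zero-one threshold function from scratch takes $\Theta(n)$ queries, by a result of Hegedűs [7]. For revision, the best bounds we know of are those of Sloan, Szörényi and Turán [15]. Their algorithm makes $O(d\log n)$ queries, including up to about $\log n$ equivalence queries per deleted variable. They proved a lower bound of $\Omega(d\log(n/d))$ and expected the truth to lie nearer the upper bound.

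They also asked about disjunctions of a bounded number of threshold functions, a class containing both threshold functions and monotone DNF with a bounded number of terms. Hegedűs and Indyk [9] had shown how to learn disjunctions of two and of three threshold functions from scratch, with $O(n^2)$ and $O(n^5)$ queries respectively.

We improve the main theorem of [15] in two directions. First, we revise a threshold function in polynomial time with
$$d\log_2(n/d)+O(d)$$
queries (Theorem 6). A new lower bound matches this up to the $O(d)$ term (Theorem 14), so the leading constant is determined whenever $d=o(n)$. The algorithm asks at most one equivalence query per deleted variable, plus one. This is within one of optimal for efficient algorithms (Proposition 15).

Second, for every fixed $k$ we revise disjunctions of $k$ threshold functions with $O(d\log(2+n/d))$ queries, which is optimal up to a constant factor (Theorem 13 and Proposition 16). That algorithm does not run in polynomial time. We also give one that does and makes $O(d\log n)$ queries, which is still optimal for $d\le n^{1-\varepsilon}$.

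The main tool for disjunctions is a discrete, algorithmic analogue of the Tietze–Nakajima theorem, which says that closed, connected, locally convex sets are convex (see [2]). It yields certificates of non-membership whose size is independent of $n$. The use of certificates to make equivalence queries proper is due to Hellerstein et al. [10] and Hegedűs [8].

**Organization of paper.** Section 2 fixes notation. Section 3 treats a single threshold function, and Section 4 treats disjunctions. Section 5 contains the lower bounds and an open problem. The Appendix traces the first algorithm on an example.

## 2 Preliminaries

Logarithms are to base 2, and $n\ge2$. We identify the variables with $[n]=\{1,\dots,n\}$, and an instance with the set of its true variables. The *threshold function* $\mathrm{TH}_U^t$ is 1 on $x$ iff $|x\cap U|\ge t$.

The initial function is $\varphi$ and the target is $\psi$. A membership query $\mathrm{MQ}(x)$ returns $\psi(x)$. An equivalence query $\mathrm{EQ}(h)$ returns "yes" if $h\equiv\psi$, which ends the algorithm. Otherwise it returns an arbitrary instance on which $h$ and $\psi$ differ. Equivalence queries are *proper*: $h$ must belong to the class being revised.

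A *swap* replaces one element of a set by an element outside it. Given a path of $m$ steps, such as swaps, between instances with different known labels, binary search finds two consecutive instances with different labels using $\lceil\log m\rceil$ membership queries.

Let $\psi=\mathrm{TH}_R^\theta$ be nonconstant. The variables in $R$ are *relevant*. A set $B$ is *lighter* than a set $C$ if $|B\cap R|<|C\cap R|$. A *balance* is a triple $(X,p,Y)$ such that $X,\{p\},Y$ are disjoint, $|X\cap R|=\theta-1$, and $p\in R$. Its *sides* are $X$ and $Y$. Removing irrelevant variables from the sides leaves a balance. The next observation extends Proposition 1 of [15].

**Proposition 1.** *For two sets contained in opposite sides of a balance, one membership query decides whether the first is lighter than the second. In particular, one query decides whether a subset of a side contains a relevant variable.*

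**PROOF.** Let $B\subseteq X$, $C\subseteq Y$ and $x=(X\setminus B)\cup C$. Then $|x\cap R|=\theta-1-|B\cap R|+|C\cap R|$. So $B$ is lighter than $C$ iff $\psi(x)=1$, and $C$ is lighter than $B$ iff $\psi(x\cup\{p\})=0$. For the last assertion, compare with the empty set. □

**Proposition 2.** *Let $B$ and $C$ be sets of size $s$ on opposite sides, with $B$ lighter than $C$. Then an irrelevant variable of $B$ can be found with $\lceil\log s\rceil$ membership queries.*

**PROOF.** Split both sets into parts of sizes $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$. If the first part of $B$ is not lighter than the first part of $C$, then the second part of $B$ is lighter than the second part of $C$. Recurse until both sets are singletons. □

### 2.1 Revision

As in [15], an edit of $\mathrm{TH}_U^t$ adds a variable to $U$, deletes one, or changes $t$ arbitrarily.

More generally, let $\mathcal D_{k,W}$ be the class of functions
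$$\bigvee_{j=1}^k\Big[\sum_{v\in x}w_{jv}\ge t_j\Big],\qquad w_{jv}\in\{0,\dots,W\},\quad t_j\in\{0,\dots,Wn+1\}.$$
Thresholds outside this range give no further functions. An edit changes one weight or one threshold. Thus $\mathcal D_{k,1}$ consists of the disjunctions of at most $k$ threshold functions, which may share variables.

In both settings, $d=\mathrm{dist}(\varphi,\psi)$ is the least number of edits that turn the given representation of $\varphi$ into a representation of $\psi$. We state bounds for $d\ge1$; an initial query $\mathrm{EQ}(\varphi)$ would settle the case $d=0$.

## 3 Revising threshold functions: Algorithm

Let $\varphi=\mathrm{TH}_U^t$ and $\psi=\mathrm{TH}_R^\theta$. Like the algorithm of [15], ours handles additions before deletions. The main difference is that a single balance serves for the entire run, so the threshold is never searched for again.

**Algorithm 1** Revise$(\varphi)$

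1. Query $\emptyset$ and $[n]$. If the answers agree, return that constant.
2. List the variables with those of $U$ first. Find the shortest positive prefix $P$, and let $p$ be its last element. Put $X=P\setminus\{p\}$ and $Y=[n]\setminus P$.
3. Classify all variables outside $U\cup\{p\}$, and remove the irrelevant ones from the sides.
4. Return Prune$(X,p,Y)$.

In Prune we write $H=X\cup\{p\}\cup Y$, and $R\subseteq H$ always holds. To *delete* a variable is to remove it from its side and from any block containing it. There are two subroutines.

- Extract$(B,C)$ finds an irrelevant variable of $B$ by Proposition 2 and deletes it.
- Guess asks $\mathrm{EQ}(\mathrm{TH}_H^{|X|+1})$. If the answer is no, it finds and deletes an irrelevant variable, as described in the proof of Lemma 5.

**Algorithm 2** Prune$(X,p,Y)$

Run the following phase for $g=1,2,4,\dots$. Abandon phase $g$ as soon as the total number of deletions, over all phases, reaches $g$.

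1. Name the sides $S,S'$ so that $|S|\le|S'|$. If $|S'|<g$, test each variable of the sides singly, drop the irrelevant ones, and return $\mathrm{TH}_H^{|X|+1}$. Otherwise put $s=\lfloor|S'|/g\rfloor$.
2. If $|S|<s$, now or at any moment in step 3, spend the rest of the phase repeating Guess.
3. Choose $B\subseteq S$ and disjoint $C_1,\dots,C_g\subseteq S'$, all of size $s$. For $j=1,\dots,g$: while $B$ is lighter than $C_j$, call Extract$(B,C_j)$ and refill $B$ from $S$.
4. Cut $S'$ into at most $2g$ blocks of size at most $s$. For each block $C$: while $C$ is lighter than the set of the first $|C|$ elements of $B$, call Extract on this pair.
5. Choose $B'\subseteq S'$ of size $s$, and repeat step 4 with $S,B'$ in place of $S',B$.
6. Call Guess once.

### 3.1 Correctness and analysis

Assume that $\psi$ is nonconstant. Put $r=|U\setminus R|$ and $a=|R\setminus(U\cup\{p\})|$. Let $\kappa=0$ if $\theta=t$ and $p\in U$, and $\kappa=1$ otherwise. A nonconstant threshold function has only one representation, so
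$$\kappa+a+r\le d.\tag{1}$$

**Lemma 3.** *Step 2 of Revise yields a balance, and can be done with $\kappa\log n+O(r+1)$ membership queries.*

**PROOF.** The shortest positive prefix has exactly $\theta$ relevant variables and ends in one of them. So $(X,p,Y)$ is a balance.

We use a result of Gilbert and Moore [5]. Given positive weights $\omega_1,\dots,\omega_n$ with sum $\omega$, one can efficiently construct a strategy that finds an unknown $i\in[n]$ with at most $\log(\omega/\omega_i)+2$ questions of the form "is $i\le m$?". For $i=|P|$ such a question is a membership query.

Take $\omega_i=1/n+2^{-|i-t|}$, so that $\omega\le4$. The cost is at most $\min(\log n,|i-t|)+4$. If $\kappa=0$, then $P\subseteq U$ has $t$ relevant and at most $r$ irrelevant variables, so $|i-t|\le r$. □

The next step is group testing by blocks, in the manner of Hwang [11].

**Lemma 4.** *Step 3 of Revise can be done with $\sum_{i=1}^a\log(n/i)+O(a+1)$ membership queries.*

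**PROOF.** Suppose $i-1$ relevant variables have been found in this step. Take $\lceil n/i\rceil$ of the variables still to be classified, all on one side, or all that remain on that side if there are fewer. Test this block by Proposition 1. If it has no relevant variable, discard it. Otherwise find one by halving, with at most $\log(n/i)+1$ queries.

A discarded block of full size has at least $n/(a+1)$ elements, and at most one short block is discarded on each side. So at most $a+3$ blocks are discarded. □

**Lemma 5.** *Prune returns $\psi$ after $\sum_{i=1}^r\log(n/i)+O(r+1)$ queries, of which at most $r+1$ are equivalence queries.*

**PROOF.** We first complete the description of Guess. Intersecting a counterexample $x$ with $H$ changes the value of neither the hypothesis nor the target, so assume $x\subseteq H$.

- If $x$ is negative, then $|x|\ge|X|+1$. Shrink it to size $|X|+1$. It stays negative and has the size of the positive set $X\cup\{p\}$.
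- If $x$ is positive, then $|x|\le|X|$. Enlarge it within $H$ to size $|X|$. It stays positive and has the size of the negative set $X$.

Two $m$-element subsets of $H$ are joined by at most $\min(m,|H|-m)$ swaps. Binary search therefore finds a swap that turns a negative set into a positive one, using at most
$$\big\lceil\log(\min(|X|,|Y|)+1)\big\rceil\tag{2}$$
queries. The variable swapped out is irrelevant, and Guess deletes it.

Thus only irrelevant variables are ever deleted, and there are $r$ of them in $H$ at the start. Each failed equivalence query causes a deletion, which gives the bound $r+1$.

The steps of a phase are well defined. The blocks in steps 4 and 5 exist because both sides have size less than $g(s+1)\le2gs$. A phase that reaches step 5 has made at most $g-1$ deletions, so $|S'|\ge gs-(g-1)\ge s$ and $B'$ exists. An answer returned in step 1 is correct, since then $H=R$ and $|X|=\theta-1$.

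We claim that a phase with $g>r$ ends the algorithm. Such a phase is never abandoned, so the claim is clear if it returns in step 1 or starts repeating Guess. Otherwise, some $C_j$ has no irrelevant variable. Once this $C_j$ has been processed, $B$ has none either, and $B$ never changes again. Step 4 then deletes every irrelevant variable of $S'$. Hence $B'\subseteq R$, and step 5 deletes every irrelevant variable of $S$. The query in step 6 succeeds. It follows that the last phase has $g\le\max(1,2r)$, and the values of $g$ sum to $O(r+1)$.

It remains to count queries. The $i$th deletion occurs in a phase with $g\ge i$, where $s\le n/i$. In steps 2–5 its search costs at most $\lceil\log s\rceil\le\log(n/i)+1$, by (2) or Proposition 2. In step 6 it costs at most $\lceil\log n\rceil\le\log(n/i)+\log g+1$, and this happens at most once per phase. Each search is triggered by one query. All other queries of the phase are single-variable tests or comparisons answered "not lighter", and there are at most $5g$ of them. Summing gives the bound. □

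Together these lemmas give our first main result.

**Theorem 6.** *Revise identifies a threshold function at revision distance $d$ in polynomial time, with at most $d\log(n/d)+O(d)$ queries. At most $d+1$ of them are equivalence queries.*

**PROOF.** Constant targets take two queries. Otherwise put $m=\kappa+a+r$. By Lemmas 3–5 and (1), the number of queries is at most $\log\frac{n^m}{\kappa!\,a!\,r!}+O(d)$. Trinomial coefficients of order $m$ are at most $3^m$, and $m\le d\le n+1$. Hence
$$\frac{n^m}{\kappa!\,a!\,r!}\le\frac{(3n)^m}{m!}\le\frac{(3n)^d}{d!}\le\Big(\frac{3en}{d}\Big)^d.$$
Every step takes polynomial time. □

## 4 Revising disjunctions of threshold functions: Algorithms

Fix $k,W\ge1$ and write $\mathcal D=\mathcal D_{k,W}$. In this section, constants hidden by $O(\cdot)$ depend only on $k$ and $W$. They are very large, and we do not optimize them. Put
$$T=(W+1)^k,\qquad\rho=(2kW+1)^k,\qquad\sigma=\rho+3,\qquad L=W\sigma.$$

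The *type* of a variable $v$ in a representation is $(w_{1v},\dots,w_{kv})$. There are $T$ types. A *witness* for a pair of variables, with respect to a function, is an instance whose value changes when those two coordinates are exchanged. Variables of equal type have no witness.

Our plan is to guess which variables have equal types, and then either identify the target or find a witness refuting the guess. Under such a guess, the target becomes a function on a grid of bounded dimension.

Call a partition $C_1,\dots,C_M$ of $[n]$ *admissible* if $M\le4LT^2$ and every class is a singleton or has at least $2LT$ elements. Any partition with at most $2T$ classes has an admissible refinement: break the small classes into singletons. Given an admissible partition, put
$$n_i=|C_i|,\qquad G=\prod_{i=1}^M\{0,\dots,n_i\},\qquad\pi(x)=(|x\cap C_i|)_{i\le M}.$$
For $N\subseteq G$, let $F_N$ be the Boolean function with $F_N(x)=0$ iff $\pi(x)\in N$. We call $N$ a *down-set* if it is closed downward in $G$ under the coordinatewise order.

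Throughout, $A$ denotes a matrix in $\{0,\dots,W\}^{k\times M}$ with rows $a_1,\dots,a_k$. There are $O(1)$ such matrices. For $b\in(\mathbb Z\cup\{\infty\})^k$ let
$$P(A,b)=\{u\in G:Au\le b\}.$$
This is a down-set, and $F_{P(A,b)}\in\mathcal D$.

Distances and diameters refer to the maximum norm, and $Q(z,s)$ is the closed ball of radius $s$ about $z$. A point $z\in G$ is *$A$-regular* for $N$ if
$$N\cap Q(z,L)=P(A,b)\cap Q(z,L)\quad\text{for some }b.$$
Otherwise it is *$A$-irregular*.

### 4.1 From local to global convexity

For a down-set $N$, let $K(N)$ be the set of all $q\in\mathbb R^M$ that lie coordinatewise below a convex combination of some subset of $N$ of diameter at most $\rho$. This set is closed, and it is closed downward. Write $q^+$ for the coordinatewise positive part of $q$.

**Lemma 7.**

*a) For down-sets $N$, whether $q\in K(N)$ is determined by $N\cap Q(q^+,\rho)$.*

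*b) If $N=P(A,b)$, then $K(N)$ is convex.*

**PROOF.** a) Since $N$ is nonnegative, we may assume $q=q^+$. Suppose $S\subseteq N$ shows that $q\in K(N)$. In each coordinate $i$ with $q_i<\min_{u\in S}u_i$, lower that coordinate of all points of $S$ to $\lceil q_i\rceil$. The new set lies in $N$ and still shows that $q\in K(N)$. In every other coordinate, $q_i$ lies between the minimum and the maximum over $S$. So the new set lies in $Q(q,\rho)$.

b) We use the bound on Graver bases of Eisenbrand, Hunkenschröder and Klein [4], in the following form. If an integer matrix has $k$ rows and entries of absolute value at most $W$, then every integer vector $y$ in its kernel is a sum of integer kernel vectors that have $\ell_1$-norm at most $(2kW+1)^k$ and lie coordinatewise between $0$ and $y$.

Let $q\in\operatorname{conv}N$. Among the probability distributions on $N$ with mean $q$, take one minimizing the expectation of $\|u\|_2^2$. Suppose its support contains $u$ and $u+y$ with $|y_i|>\rho$ for some $i$.

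Decompose $(y,-Ay)$ in the kernel of $[A\ I]$, and take a summand $(g,-Ag)$ with $g_i\ne0$. The points $u+g$ and $u+y-g$ lie coordinatewise between $u$ and $u+y$. Their images under $A$ lie between $Au$ and $A(u+y)$. So both belong to $N$. Moreover,
$$\|u+g\|_2^2+\|u+y-g\|_2^2=\|u\|_2^2+\|u+y\|_2^2-2g\cdot(y-g),$$
and $g\cdot(y-g)>0$, since all its terms are nonnegative and the $i$th is positive. Moving equal small masses from $u,u+y$ to these two points preserves the mean and contradicts minimality.

So the support has diameter at most $\rho$. Hence $K(N)$ is the downward closure of $\operatorname{conv}N$, which is convex. □

A point $z\in N$ is a *$j$-peak* if it maximizes $a_j\cdot u$ over $u\in N\cap Q(z,\sigma)$. The next lemma turns a peak that is not a global maximum into a local obstruction.

**Lemma 8.** *Let $N$ be a down-set. Given a $j$-peak $z$ and a point $w\in N$ with $a_j\cdot w>a_j\cdot z$, an $A$-irregular point can be found with $O(\log n)$ membership queries to $N$.*

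**PROOF.** Let $K=K(N)$, let $\mathbf 1$ be the all-ones vector, and let $\ell$ be the power of two with $n\le\ell<2n$. For $t=0,\dots,\ell$ define
$$p_t=z+\frac t\ell(w-z),\qquad h(t)=\max\{s:p_t+s\mathbf1\in K\}.$$
Then $|h(t)|\le n$ and $h(0),h(\ell)\ge0$. Consecutive points $p_t$ are within distance 1 and $K$ is closed downward, so $|h(t+1)-h(t)|\le1$. By Lemma 7a, a *comparison* "is $h(t)\ge s$?" costs $O(1)$ queries. Put
$$\Delta(c,m)=h(c-m)-2h(c)+h(c+m).$$
We shall find $c$ with $\Delta(c,1)>0$.

*Starting the search.* Let $\delta=1/(2\ell MW)$ and $q=p_1-\delta\mathbf1$. Then
$$a_j\cdot q\ge a_j\cdot z+1/\ell-\delta MW>a_j\cdot z.$$
Also $q^+$ is within distance 2 of $z$. If $q$ were in $K$, the proof of Lemma 7a would put it below a convex combination of points of $N\cap Q(z,\sigma)$. This is impossible because $z$ is a $j$-peak and $a_j\ge0$. So $h(1)<-\delta$.

Since $h(\ell)\ge0$, with $O(\log n)$ comparisons we find a power of two $m<\ell$ such that $h(m)<-\delta\le h(2m)$. Then $\Delta(m,m)\ge\delta$.

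*Halving the interval.* We maintain $c$, a power of two $m$, and a number $\eta>0$ such that
$$\Delta(c,m)\ge\eta,\quad\text{and }h(c-m),\,h(c),\,h(c+m)\text{ are known to within }\eta.\tag{3}$$
Initially $c=m$ and $\eta=\delta$, and the estimates cost $O(\log n)$ comparisons.

Suppose $m>1$. Let $y_0,\dots,y_4$ be the values of $h$ at $c-m,c-m/2,\dots,c+m$, and put $\Delta_i=y_{i-1}-2y_i+y_{i+1}$ for $i=1,2,3$. Then
$$\Delta_1+2\Delta_2+\Delta_3=\Delta(c,m)\ge\eta.\tag{4}$$
For $i=1,3$ let $\mu_i$ be the average of the estimates of $y_{i-1}$ and $y_{i+1}$. Find the least $E\in\{8\eta,16\eta,\dots\}$ such that $y_i\in[\mu_i-E,\mu_i+E)$ for both $i=1,3$. This takes at most $4\log(E/\eta)$ comparisons.

We claim that $\max_i\Delta_i\ge E/32$. If $E=8\eta$, this follows from (4). Otherwise $|y_i-\mu_i|\ge E/2$ for $i=1$ or $i=3$, and so $|\Delta_i|\ge E-2\eta\ge E/2$. If this $\Delta_i$ is positive, the claim holds. If it is negative, (4) forces one of the other two to be at least $E/6$.

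All five values are now known to within $E$. With $O(1)$ further comparisons, estimate them to within $E/1024$. This gives each $\Delta_i$ to within $E/256$. The triple with the largest estimate has $\Delta_i\ge E/32-E/128\ge E/64$. So (3) holds for that triple, with $m/2$ in place of $m$ and $\eta'=E/64$ in place of $\eta$.

The step costs at most $4\log(\eta'/\eta)+O(1)$ comparisons, and these logarithms telescope. There are at most $\log\ell$ steps, and at the end $\eta\le\Delta(c,1)\le2$. The total is at most $4\log(2/\delta)+O(\log\ell)=O(\log n)$.

*Locating the irregular point.* Now $\Delta(c,1)>0$. Put $q_t=p_t+h(t)\mathbf1$. The points $q_{c-1}$ and $q_{c+1}$ belong to $K$. Their midpoint is $q_c+\frac12\Delta(c,1)\mathbf1$, which does not. All three are within distance 2 of $q_c$.

We have $q_c^+\in\operatorname{conv}G$. Estimate $h(c)$ to within $1/2$, and round the resulting estimate of $q_c$ coordinatewise to a nearest point $z^*\in G$. Then $z^*$ is within distance 1 of $q_c^+$.

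By Lemma 7a, membership of the three points in $K$ is determined by $N\cap Q(z^*,\rho+3)$. If $z^*$ were $A$-regular, some $K(P(A,b))$ would therefore contain $q_{c-1}$ and $q_{c+1}$ but not their midpoint. This contradicts Lemma 7b. □

**Lemma 9.** *Fix $A$, and let $N$ be a nonempty down-set. With $O(\log n)$ membership queries to $N$ and at most $k+1$ equivalence queries of the form $P(A,b)$, one either receives the answer "yes" or finds an $A$-irregular point.*

**PROOF.** Start with all $b_j=\infty$. For every finite $b_j$ we keep a point $z_j\in N$ with $a_j\cdot z_j=b_j$ that is a $j$-peak. Propose $P(A,b)$, and suppose that a counterexample $u$ is returned.

If $u\in N$, then $a_j\cdot u>b_j$ for some $j$, and Lemma 8 applies to $z_j$ and $u$.

Otherwise $u\notin N$ and $Au\le b$. Binary search on a monotone path from $0$ to $u$ gives $z\in N$ and a unit vector $e_i$ with $z+e_i\notin N$ and $z+e_i\le u$. Query all of $G\cap Q(z,L)$. If $z$ is $A$-irregular, stop. If not, $N$ agrees on this ball with some $P(A,b')$, and $z+e_i$ violates one of its inequalities, say the $j$th. Hence
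$$a_j\cdot y<a_j\cdot(z+e_i)\le a_j\cdot z+W\qquad\text{for all }y\in N\cap Q(z,L).\tag{5}$$

Starting at $z$, move to a point of $N$ within distance $\sigma$ with a larger value of $a_j$, for as long as possible. After $W$ moves we would still be in $Q(z,L)$ and would have gained at least $W$, contradicting (5). So $O(1)$ queries lead to a $j$-peak $z'\in Q(z,L)$. By (5), $a_j\cdot z'<a_j\cdot u\le b_j$.

If $b_j$ is finite, Lemma 8 applies to $z'$ and $z_j$. Otherwise set $z_j=z'$ and $b_j=a_j\cdot z'$, and repeat. This last case occurs at most $k$ times. □

### 4.2 Correctness and analysis

We now return from the grid to the cube. The point of the next lemma is that $f$ need not respect the partition.

**Lemma 10.** *Given an admissible partition and, for every $A$, an $A$-irregular point $z_A$ for $N$, one can construct a set $\mathcal E$ of $O(1)$ instances such that every $f\in\mathcal D$ differs from $F_N$ somewhere on $\mathcal E$.*

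**PROOF.** In each nonsingleton class fix a subset $Z_i$ of size $2LT$. Consider every matrix $A$, and every choice of subsets $Y_i\subseteq Z_i$ of size $2L$. For singleton classes take $Y_i=C_i$.

For each such choice, pick integers $0\le c_i\le n_i-|Y_i|$ so that every $u\in G\cap Q(z_A,L)$ satisfies $c_i\le u_i\le c_i+|Y_i|$. Fix a set $x_0$ having $c_i$ elements in $C_i\setminus Y_i$ and none in $Y_i$, for every $i$. For $u\in G\cap Q(z_A,L)$, let $x(u)$ consist of $x_0$ and the first $u_i-c_i$ elements of each $Y_i$. Then $\pi(x(u))=u$. Let $\mathcal E$ contain all these instances.

Take a representation of $f\in\mathcal D$. By pigeonhole, the $Y_i$ can be chosen so that each consists of variables of one type. Let $A$ have these types as its columns. For this choice, the vector of the $k$ weighted sums of $f$ at $x(u)$ is $Au$ plus a vector independent of $u$. So there is a $b$ such that $f(x(u))=0$ iff $Au\le b$. If $f$ agreed with $F_N$ on $\mathcal E$, then $z_A$ would be $A$-regular. □

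**Lemma 11.** *For every Boolean function $F\notin\mathcal D$ there is a set of $O(1)$ instances on which no member of $\mathcal D$ agrees with $F$.*

**PROOF.** If $F$ is not monotone, two instances suffice. So assume it is.

Call two variables equivalent if they have no witness with respect to $F$. This is an equivalence relation, because transpositions satisfy
$$(v\ v')=(v\ \lambda)(v'\ \lambda)(v\ \lambda).\tag{6}$$
If there are $T+1$ pairwise inequivalent variables, take a witness and its transposed copy for each pair. In any member of $\mathcal D$ two of these variables have equal type, so these instances suffice.

Otherwise refine the equivalence classes to an admissible partition. Then $F=F_N$ for a down-set $N$, which is nonempty because the constant 1 is in $\mathcal D$. Since $F\notin\mathcal D$, no $P(A,b)$ equals $N$. So Lemma 9 gives an irregular point for every $A$, and Lemma 10 applies. □

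**Lemma 12.** *Let $\psi\in\mathcal D$ with $\psi(\emptyset)=0$, and let a partition of $[n]$ into at most $2T$ classes be given. In polynomial time, with $O(1)$ equivalence queries and $O(\log n)$ membership queries, one can either identify $\psi$ or find a witness, with respect to $\psi$, for two variables in the same class.*

**PROOF.** Pass to an admissible refinement. For $u\in G$ let $\bar u$ consist of the first $u_i$ variables of each $C_i$. The set $N=\{u:\psi(\bar u)=0\}$ is a nonempty down-set, and a membership query to $N$ is a membership query to $\psi$.

It suffices to find $x$ with $\psi(x)\ne F_N(x)$. Indeed, $x$ and $\overline{\pi(x)}$ then have different labels, and they are joined by at most $n$ swaps within classes. Binary search gives the witness.

Run Lemma 9 for every $A$, replacing a proposal $P(A,b)$ by the proper query $\mathrm{EQ}(F_{P(A,b)})$. A "yes" identifies $\psi$. For a counterexample $x$, test whether $\psi(x)=F_N(x)$. If not, we are done. If so, $\pi(x)$ is a valid counterexample to $P(A,b)=N$, and the run continues.

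If all runs end with irregular points, apply Lemma 10 to $f=\psi$. The required $x$ lies in $\mathcal E$ and is found with $O(1)$ more queries.

Apart from forming the queries, the computation consists of enumerations and linear programs of constant size, on numbers with $O(\log n)$ bits. □

Our second main result follows from the last two lemmas.

**Theorem 13.** *Fix $k$ and $W$. The class $\mathcal D_{k,W}$ has deterministic revision algorithms, with proper equivalence queries, that use*

*a) $O(d\log(2+n/d))$ queries;*

*b) polynomial time, $O(d)$ equivalence queries and $O(d\log n)$ membership queries.*

**PROOF.** a) We combine weighted halving [13] with the certificate method of [8, 10]. Let $V_j$ be the number of representations that differ from that of $\varphi$ in exactly $j$ entries, and give each of them weight $2^{-j-1}/V_j$. The total weight is at most 1.

Let $F$ be the weighted majority vote of the representations consistent with the answers so far. If $F\in\mathcal D$, ask $\mathrm{EQ}(F)$. Otherwise query the instances given by Lemma 11. Unless we have finished, we obtain an instance on which $F$ is wrong, and this removes at least half of the remaining weight.

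A closest representation of $\psi$ is never removed. So there are at most $d+2+\log V_d$ rounds, each with $O(1)$ queries. Finally,
$$V_d\le(Wn+2)^k\sum_{i\le d}\binom{kn}{i}W^i,$$
which gives $\log V_d=O(d\log(2+n/d))$.

b) One query handles the constant 1. By (6), a witness for $\{v,v'\}$ and a third variable $\lambda$ yield a witness for $\{v,\lambda\}$ or for $\{v',\lambda\}$ with $O(1)$ queries: apply the three transpositions in turn and see where the value changes. Call this a *transfer*.

The variables are divided into a *core*, initially all of $[n]$, and a *pool*. Core variables are grouped by their type in $\varphi$. Some pool variables are *leaders*, and we hold a witness for each pair of leaders. So there are at most $T$ leaders. Each other pool variable is attached to one leader, and we hold a witness for it against every other leader. Pool variables are grouped by leader.

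The first variable to enter the pool becomes a leader. To insert a later variable, take two leaders against which it has no witness yet, and apply a transfer. Repeat until only one such leader is left, and attach the variable to it. This costs $O(1)$ queries.

In each round, apply Lemma 12 to the current partition, which has at most $2T$ classes. Suppose it returns a witness for $\{v,v'\}$.

- If both variables are in the core, insert both into the pool. (Discarding unequal pairs is the device of the majority algorithm of Boyer and Moore [3].) They have equal types in $\varphi$ and different types in a fixed closest representation of $\psi$. So one of them is affected by an edit, and this case occurs at most $d$ times.
- If both are in the pool class of a leader $\lambda$, then after at most one transfer we have a witness for $\lambda$ and another member of its class. That member now has witnesses against all leaders, so make it a leader. Every remaining nonleader has at most two leaders left to choose between, and one transfer decides. This case occurs fewer than $T$ times.

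There are at most $d+T$ rounds. The pool never has more than $2d$ variables, so all transfers together cost $O(d)$ queries. Lemma 12 now gives the stated bounds. □

## 5 Lower bounds and an open problem

We first show that the leading constant in Theorem 6 is correct. Counting targets is not enough for this, since an equivalence query has many possible answers. All algorithms in this section are deterministic.

**Theorem 14.** *Let $1\le d\le n$ and $\varphi=\mathrm{TH}_\emptyset^1$. Every revision algorithm for threshold functions makes at least $d\log(n/d)-5d$ queries on some target at distance $d$.*

**PROOF.** Take $d$ disjoint blocks of $q=\lfloor n/d\rfloor$ variables. The candidate targets are the $q^d$ disjunctions with one variable from each block. Let $\nu$ be the number of candidates consistent with the answers so far, and put $y=\log\nu-1$.

While $y\ge d$, let $j=\lfloor y/d\rfloor$ and $\varepsilon=2^{-j}$. We claim that the adversary can answer the next query, without saying "yes" to an equivalence query, so that at least a fraction $(1-\varepsilon)/2$ of the candidates survives.

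For a membership query, it gives the majority answer. A constant hypothesis is refuted by $\emptyset$ or $[n]$ at no loss. For a hypothesis $h=\mathrm{TH}_V^t$ with $1\le t\le|V|$ there are two cases.

- Some $v\in V$ is relevant in at most $\varepsilon\nu$ candidates. Take a $t$-element set $x\subseteq V$ containing $v$. Then $h$ separates $x$ from $x\setminus\{v\}$, but at least $(1-\varepsilon)\nu$ candidates do not. One of these two instances is a counterexample for at least half of those candidates.
- Every $v\in V$ is relevant in more than $\varepsilon\nu$ candidates. Then $V$ has fewer than $1/\varepsilon$ variables in each block. So at most $2^{jd}\le\nu/2$ candidates have all their variables in $V$. For the others, $[n]\setminus V$ is a positive counterexample.

This proves the claim. A query thus lowers $y$ by at most $1-\log(1-\varepsilon)\le1+2^{1-j}$. For each $j$, at most $d$ queries start with $y\in[jd,(j+1)d)$ and lower it by more than 1. So $m$ such queries lower $y$ by at most $m+d\sum_{j\ge1}2^{1-j}=m+2d$.

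The algorithm cannot finish while $y\ge d$. It therefore makes at least $d\log q-1-3d$ queries, and $q\ge n/(2d)$ gives the result. □

The next bound shows that the $r+1$ equivalence queries of Lemma 5 are nearly all needed. For $r=1$ the targets are those of [15, Theorem 6].

**Proposition 15.** *Let $1\le r<n$ and $\varphi=\mathrm{TH}_{[n]}^{n-r}$. Suppose an algorithm identifies every target obtained by $r$ deletions with fewer than $r$ equivalence queries. Then it makes at least $n-r$ queries on one of these targets.*

**PROOF.** The targets are the conjunctions of $n-r$ variables. The adversary keeps disjoint sets $I$ and $J$ of variables declared irrelevant and relevant, both initially empty. Let $c$ be the conjunction of all variables outside $I$.

A membership query $x$ is answered by $c(x)$. If $c(x)=0$, one variable outside $x\cup I$ is put into $J$. An equivalence query $h\not\equiv c$ is answered by an instance on which $h$ and $c$ differ, with the same update. If $h\equiv c$, an undeclared variable $v$ is put into $I$, and $[n]\setminus\{v\}$ is returned.

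Every target whose deleted set contains $I$ and avoids $J$ is consistent with these answers. After fewer than $n-r$ queries we have $|J|<n-r$ and $|I|<r$, so at least two such targets remain. □

For disjunctions, the argument of [15, Proposition 8] already matches Theorem 13a.

**Proposition 16.** *For $1\le d\le n$, revising $\mathcal D_{k,W}$ at distance at most $d$ requires $\Omega(d\log(2+n/d))$ queries in the worst case.*

**PROOF.** Let $\varphi$ have all weights 0 and all thresholds 1. Every disjunction of at most $d$ variables is within distance $d$. These disjunctions have VC-dimension at least $d$, and also $\Omega(d\log(n/d))$ [12]. Learning a class of VC-dimension $D$ takes $\Omega(D)$ membership and equivalence queries, even with arbitrary hypotheses [14]. □

The query complexity is thus determined for all fixed $k$ and $W$, but a question about running time remains. Theorem 13b is optimal for $d\le n^{1-\varepsilon}$, and Theorem 6 is optimal for all $d$ when $k=W=1$. We do not know whether a polynomial-time algorithm attains $O(d\log(2+n/d))$ queries for general $k$ and $W$ when $d=n^{1-o(1)}$.

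## A Appendix: An example run

We trace Algorithm 1 with $n=8$, $\varphi=\mathrm{TH}^2_{\{1,\dots,6\}}$ and $\psi=\mathrm{TH}^3_{\{1,3,4,5,8\}}$.

The shortest positive prefix is $\{1,2,3,4\}$, so $p=4$ and $X=\{1,2,3\}$. The set $X\cup\{7,8\}$ is positive and $X\cup\{7\}$ is negative. Hence 8 is kept and 7 is discarded, leaving $Y=\{5,6,8\}$.

In phase $g=1$ the block size is 3. Each side has two relevant variables, so neither is lighter. Guess proposes $\mathrm{TH}_H^4$. Suppose it receives the positive counterexample $\{1,3,5\}$. This set arises from the negative set $X$ by swapping 2 for 5, so 2 is deleted.

In phase $g=2$ the block size is 1, and we may take $B=\{1\}$. Step 4 finds that $\{6\}$ is lighter than $B$ and deletes 6. This is the second deletion, so the phase is abandoned.

In phase $g=4$ both sides have fewer than four variables. These are tested singly, and the algorithm returns $\mathrm{TH}^3_{\{1,3,4,5,8\}}$.
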